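# Sharp Gaussian approximation of the wavelet-Fisz transform for arbitrary Poisson intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryźlewicz and Nason proved that the wavelet-Fisz (Haar-Fisz) transform of Poisson counts has asymptotically normal and uncorrelated coordinates when the intensity is constant. We treat every positive intensity vector of dyadic length, with bounds whose constants depend on neither the intensity nor the length.

Let $\mu_1$ be the smallest expected count in a dyadic pair of bins, and let $\mathcal E$ be the largest relative entropy of the intensity on a dyadic block. We centre the transform and standardize its overall mean. The resulting noise can be coupled with an explicit Gaussian vector so that every unit linear functional has error $O(\mu_1^{-1/2})$. We find the exact order of its Wasserstein distance from white noise. For $\mu_1\ge1$, we show that its covariance differs from the identity by exactly the order $e^{-\mu_1}+\sqrt{\mathcal E}+\mathcal E$ in operator norm. Finally, however low the counts are, the noise orthogonal to the constants is sub-Gaussian with parameter $1+17\sqrt{\mathcal E}$. This gives a thresholding oracle inequality for the transformed signal in any orthonormal basis of that subspace.

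**Keywords:** Poisson process, variance stabilizing transform, quantile coupling, Carleson sequence, denoising

## 1 Introduction

Gaussian denoisers are often applied to count data after a transformation that makes the noise look Gaussian. Anscombe's (1948) square root transforms one bin at a time. The wavelet-Fisz transform of Fryźlewicz and Nason (2002, 2004), which builds on Fisz (1955), divides each Haar coefficient by the square root of the local mean.

Its theoretical basis is Propositions 2.1 and 2.2 of Fryźlewicz and Nason (2002). For $N$ independent Poisson counts with a common mean $\lambda$, the transformed coordinates are asymptotically uncorrelated and normal with variance one, as $\lambda\to\infty$ and $\lambda/N\to0$. The method is intended for non-constant intensities. For these the authors report simulations, which suggest the same behaviour when $N$ and the minimum intensity are large and the mean intensity is small relative to $N$.

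The closest later work is Schmidt and Xu (2008), who prove weak convergence results for the transform of inhomogeneous signals. Jansen (2006) extends the normalization to other wavelets. Fryzlewicz (2008) proves near-optimal rates for a particular wavelet-Fisz thresholding estimator, assuming a bounded signal of bounded variation that stays away from zero and discarding the finest scales. Fryzlewicz (2018) proves consistency of a likelihood ratio variant for piecewise constant intensities. Brown et al. (2004) and Ray and Schmidt-Hieber (2018) compare Poisson and Gaussian experiments under smoothness conditions, using other, randomized, maps. We know of no earlier finite-sample approximation to the joint law of the wavelet-Fisz transform for general intensities, and of no necessary and sufficient condition for its noise to be white.

This article supplies both. Its results are as follows.

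1. Normality needs no regularity of the intensity. A single coupling controls all linear functionals, at a rate that is free of $N$ and cannot be improved in general (Theorem 2.1).
2. Whiteness does need regularity. We give matching upper and lower bounds for the Wasserstein distance from white noise and, when $\mu_1\ge1$, for the operator norm error of the covariance (Theorem 2.2).
3. The two original propositions hold on dyadic neighbourhoods of a bin exactly when the intensity there is large and asymptotically flat (Corollary 2.3). The conditions suggested by the simulations do not suffice.
4. Sub-Gaussian tails, with a parameter depending only on the shape of the intensity, hold with no lower bound on the counts (Theorem 2.4).

Several of our tools are classical. The coupling is the dyadic scheme of Komlós, Major and Tusnády (1975), which also underlies Brown et al. (2004). The quantity $\mathcal E$ is the dyadic $RH_1$ constant of the theory of weights, and its link with Carleson sequences is due to Buckley (1993) and Beznosova and Reznikov (2014). The tail bound combines a coupling in the manner of Marton (1996) with the stopping-time proof of the Carleson embedding theorem.

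Section 2 states the properties of the transform, Section 3 applies them to denoising, and Section 4 concludes. All proofs are in the appendix.

## 2 The wavelet-Fisz transformation of an inhomogeneous signal

### 2.1 The Formula

Let $N=2^J$ with $J\ge1$. Let $V_0,\dots,V_{N-1}$ be independent, with $V_n\sim\mathrm{Pois}(\lambda_n)$ and $\lambda_n>0$, and write $\Lambda=(\lambda_n)$. A bar denotes the average over $n$.

Let $\mathcal D_j$ be the set of dyadic blocks of length $2^j$ in $\Omega=\{0,\dots,N-1\}$, and put $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_J$. Sums over blocks range over $\mathcal D$ unless stated otherwise. The left and right halves of $I$ are $I^+$ and $I^-$. Set

$$S_I=\sum_{n\in I}V_n,\qquad \lambda_I=\sum_{n\in I}\lambda_n,\qquad p_I^\pm=\frac{\lambda_{I^\pm}}{\lambda_I},\qquad \rho_I=p_I^+-p_I^-.$$

The vectors $h_I=|I|^{-1/2}(\mathbf 1_{I^+}-\mathbf 1_{I^-})$ and $h_\circ=N^{-1/2}\mathbf 1$ form the Haar basis. With the convention $0/0=0$, the wavelet-Fisz transform is

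$$U=\mathcal FV=\bar V\mathbf 1+\sum_I f_Ih_I,\qquad f_I=\frac{S_{I^+}-S_{I^-}}{\sqrt{S_I}}.$$

Put $\xi_I=f_I-\mathbb Ef_I$ and $\xi_\circ=(S_\Omega-\lambda_\Omega)/\sqrt{\lambda_\Omega}$. We study the noise vector

$$X=\xi_\circ h_\circ+\sum_I\xi_Ih_I,\qquad\text{for which}\qquad U-\mathbb EU=X+(\bar\lambda^{1/2}-1)\,\xi_\circ h_\circ. \tag{1}$$

The last term is a shift common to all coordinates, with variance $(\bar\lambda^{1/2}-1)^2/N$. It is present because $\mathcal F$ leaves the overall mean unnormalized.

The level and the shape of the intensity are measured by

$$\mu_j=\min_{I\in\mathcal D_j}\lambda_I,\qquad \mathcal E=\max_{I\in\mathcal D}\ \sum_{n\in I}\frac{\lambda_n}{\lambda_I}\log\frac{|I|\lambda_n}{\lambda_I}.$$

Note that $\mu_{j+1}\ge2\mu_j$. The entropy $\mathcal E$ is unchanged when $\Lambda$ is rescaled, vanishes for constant $\Lambda$, and is at most $\log(\max_n\lambda_n/\min_n\lambda_n)$.

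Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $|a|$ for the Euclidean norm, and $\|Y\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}$.

### 2.2 Normality

Let $\zeta_\circ$ and $\zeta_I$, $I\in\mathcal D$, be independent standard normal variables. Then $Z=\zeta_\circ h_\circ+\sum_I\zeta_Ih_I$ is white noise. Define recursively

$$G_\Omega=\zeta_\circ,\qquad G_{I^\pm}=\sqrt{p_I^\pm}\,G_I\pm\sqrt{p_I^\mp}\,\zeta_I,$$

and let

$$\Gamma=\zeta_\circ h_\circ+\sum_I\Gamma_Ih_I,\qquad \Gamma_I=\sqrt{1-\rho_I^2}\;\zeta_I+\tfrac12\rho_IG_I. \tag{2}$$

Let $\Pi_j$ be the orthogonal projection onto the span of $\{h_I:I\in\mathcal D_j\}$, with $h_\circ$ included when $j=J$.

**Theorem 2.1** *For every $N$ and $\Lambda$, there is a coupling of $V$ and $Z$ such that, for all $a\in\mathbb R^N$,*

$$\|\langle a,X-\Gamma\rangle\|_{\psi_1}\le C\sum_{j=1}^J\frac{|\Pi_ja|}{\sqrt{\mu_j}}\le\frac{C|a|}{\sqrt{\mu_1}}. \tag{3}$$

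*If $\Lambda$ is constant, then $\Gamma=Z$. In that case, for $I\in\mathcal D_j$, every coupling of $\langle h_I,X\rangle$ with a standard normal variable has $L^2$ error at least $c(1+\mu_j)^{-1/2}$.*

By a union bound, the expected largest coefficient of $X-\Gamma$ in any orthonormal basis is at most $C\mu_1^{-1/2}\log N$.

The first bound in (3) remains informative at low counts. Suppose that $a$ is a unit vector with $|\Pi_ia|=O(2^{i-j})$ for $i\le j$, as holds for a sampled, compactly supported Lipschitz wavelet of width $2^j$. The error is then $O((2^j\min_n\lambda_n)^{-1/2})$, which can tend to zero even when all the $\lambda_n$ do.

### 2.3 An Example: Alternating Intensities

Let $\Lambda=(3L,L,3L,L,\dots)$, with $L\to\infty$ and $L/N\to0$. The minimum intensity is large and the mean intensity is small relative to $N$.

Here $\rho_I=1/2$ on $\mathcal D_1$, and $\rho_I=0$ at all other scales. On a pair $I\in\mathcal D_1$, the two coordinates of $\Gamma$ are

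$$2^{-1/2}\Big\{\big(1\pm\tfrac14\big)G_I\pm\tfrac{\sqrt3}{2}\zeta_I\Big\},$$

where $G_I$ and $\zeta_I$ are independent standard normal variables. By (1) and Theorem 2.1, the corresponding coordinates of $U-\mathbb EU$ are asymptotically normal, with variances $37/32$ and $21/32$ and covariance $3/32$. Thus normality holds, while unit variance and decorrelation both fail.

### 2.4 Whiteness

Let $W_2^2(X,Z)$ be the infimum of $\mathbb E|X-Z|^2$ over all couplings, and put

$$D(\Lambda)=\sum_I\Big(\rho_I^2+\frac1{1+\lambda_I}\Big),\qquad \eta(\Lambda)=\|\operatorname{Cov}X-\mathrm{Id}\|_{\mathrm{op}}.$$

**Theorem 2.2** *For every $N$ and $\Lambda$, the following hold.*

*(a) $c\,D(\Lambda)\le W_2^2(X,Z)\le C\,D(\Lambda)$.*

*(b) $\eta(\Lambda)\le C(e^{-\mu_1}+\sqrt{\mathcal E}+\mathcal E)$. If $\mu_1\ge1$, then also $\eta(\Lambda)\ge c(e^{-\mu_1}+\sqrt{\mathcal E}+\mathcal E)$. If $\mu_1<1$, then $\eta(\Lambda)\ge e^{-1}$.*

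Part (a) concerns the average coordinate. Let $\varphi$ be any integrable function on $[0,1]$ that is positive almost everywhere, and take $\lambda_n=LN\int_{n/N}^{(n+1)/N}\varphi$. Scale $j$ contributes to $D(\Lambda)/N$ the average of its summands multiplied by $2^{-j}$. Lebesgue's differentiation theorem and dominated convergence therefore give

$$N^{-1}W_2^2(X,Z)\to0\qquad\text{as }L,N\to\infty,$$

at any relative speed. In this mean-square sense, the behaviour seen in the simulations holds for every such shape, including those with jumps and spikes.

Part (b) concerns the worst direction. The covariance tends to the identity if and only if $\mu_1\to\infty$ and $\mathcal E\to0$. For a constant intensity, the convergence is exponentially fast.

We now return to individual coordinates. Let $I_j(n)$ be the block in $\mathcal D_j$ that contains $n$, and set

$$\delta_n=\sum_{j=1}^J2^{-j/2}\Big(|\rho_{I_j(n)}|+(1+\lambda_{I_j(n)})^{-1/2}\Big).$$

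**Corollary 2.3** *In the coupling of Theorem 2.1, for every $n$,*

$$\|U_n-(\mathcal F\Lambda)_n-(\bar V-\bar\lambda)-Z_n\|_2\le C\delta_n+N^{-1/2}. \tag{4}$$

*Along any sequence of intensities and bins $n$ with $N\to\infty$ and $\bar\lambda/N\to0$, the following are equivalent.*

*(i) For each fixed $j$, the vector $(U_m-(\mathcal F\Lambda)_m)_{m\in I_j(n)}$ converges in $W_2$ to $N(0,\mathrm{Id})$.*

*(ii) For each fixed $j$, the covariance matrix of that vector converges to $\mathrm{Id}$.*

*(iii) $\lambda_n\to\infty$ and, for each fixed $j$, $\max_{m\in I_j(n)}|\lambda_m/\lambda_n-1|\to0$.*

For a constant intensity $\lambda$, we have $\delta_n\le C\lambda^{-1/2}$ and $\operatorname{Var}\bar V=\lambda/N$. Hence (4) contains both original propositions, with a rate.

### 2.5 Low Counts

When the counts are small, Theorem 2.2 shows that the noise is not close to white noise. Its tails nevertheless obey a Gaussian bound.

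**Theorem 2.4** *Let $\sigma=1+17\sqrt{\mathcal E}$. For every $N$, every $\Lambda$ and every $a$ orthogonal to $\mathbf 1$,*

$$\mathbb E\exp\langle a,U-\mathbb EU\rangle\le\exp\big(\sigma^2|a|^2/2\big).$$

*If $\mu_1\ge1$, there is a unit vector $a$ orthogonal to $\mathbf 1$ with $\operatorname{Var}\langle a,U\rangle\ge c\,\mathcal E$. Hence the order of growth of $\sigma$ cannot be reduced.*

## 3 Poisson intensity estimation

The wavelet-Fisz algorithm transforms the counts, applies a Gaussian denoiser, and inverts the transform. Theorem 2.4 gives guarantees for the middle step. Write $\vartheta=\mathbb EU$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$.

**Corollary 3.1** *For every $N$ and $\Lambda$, the following hold.*

*(a) Let $w_1,\dots,w_{N-1}$ be any orthonormal basis of $\mathbf 1^\perp$, and let $s\ge\sigma$. Form $\hat\vartheta$ by keeping the mean of $U$ and soft thresholding each $\langle w_k,U\rangle$ at $s\sqrt{2\log N}$. Then*

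$$\mathbb E|\hat\vartheta-\vartheta|^2\le\bar\lambda+8s^2+2\sum_k\min\big\{\langle w_k,\vartheta\rangle^2,\ 8s^2\log N\big\}.$$

*(b) For every convex $\Psi:\mathbb R^N\to\mathbb R$, we have $\mathbb E\Psi(\Pi(U-\vartheta))\le\mathbb E\Psi(C\sigma\Pi Z)$.*

Part (a) is the oracle inequality of Donoho and Johnstone (1994), up to constants depending only on $s$ and the variance $\bar\lambda$ of the mean coefficient. It covers all scales and needs neither smoothness nor a minimum count. An upper bound on the ratio $\max_n\lambda_n/\min_n\lambda_n$ suffices for choosing $s$.

Part (b) transfers any Gaussian bound on a convex function of the noise, such as a norm or a Gaussian width.

Both parts concern the transformed domain. The target $\vartheta$ satisfies $|\vartheta-\mathcal F\Lambda|^2\le\sum_I\rho_I^2/(4\lambda_I)$, as shown in the appendix.

## 4 Conclusions

The three properties expected of the wavelet-Fisz transform have different causes. Normality comes from large block counts, whatever the shape of the intensity. Whiteness also requires local flatness, in the precise senses of Theorem 2.2 and Corollary 2.3. Sub-Gaussian tails follow from bounded local entropy alone.

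**Future ideas.** We have not analysed the inverse transform, so Corollary 3.1 does not bound the error in $\Lambda$ itself. The constant 17 is certainly too large for choosing thresholds in practice, and its best value is of interest.

## Appendix: Proofs

### Preliminaries

Put $y_I=\sqrt{S_I}-\sqrt{\lambda_I}$ and $m_I=2(S_{I^+}-p_I^+S_I)/\sqrt{S_I}$. Then

$$f_I=m_I+\rho_I\sqrt{S_I}. \tag{5}$$

Given the sums $S_I$, $I\in\mathcal D_j$, the variables $S_{I^+}$ are independent $\mathrm{Bin}(S_I,p_I^+)$. So the $m_I$ at this scale are conditionally independent and centred, with conditional variances $(1-\rho_I^2)\mathbf 1\{S_I>0\}$. In particular, $\xi_\circ$ and all the $m_I$ are mutually orthogonal. Hoeffding's lemma, applied scale by scale, gives

$$\mathbb E\exp\sum_Ia_Im_I\le\exp\Big(\tfrac12\sum_Ia_I^2\Big). \tag{6}$$

Let $\ell(x)=x\log x-x+1$. Chernoff's bound and the inequality $\ell(x)\ge(\sqrt x-1)^2$ give $\mathbb P(|y_I|\ge t)\le2e^{-t^2}$. Also $\mathbb Ey_I^2\le\operatorname{Var}(S_I)/\lambda_I=1$.

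For $S\sim\mathrm{Pois}(\lambda)$, the Poincaré inequality states that $\operatorname{Var}g(S)\le\lambda\,\mathbb E\{g(S+1)-g(S)\}^2$ (Klaassen, 1985). For integers $s\ge0$,

$$(\sqrt{s+1}-\sqrt s)^2\le\frac1{2(s+1)}+\frac12\mathbf 1\{s=0\}.$$

Hence $\operatorname{Var}\sqrt S\le\frac12(1-e^{-\lambda}+\lambda e^{-\lambda})$. By (5), $\operatorname{Var}\xi_I=(1-\rho_I^2)(1-e^{-\lambda_I})+\rho_I^2\operatorname{Var}\sqrt{S_I}$, and so

$$1-\operatorname{Var}\xi_I\ge e^{-\lambda_I}+\tfrac12\rho_I^2\,\mathbb P(S_I\ge2). \tag{7}$$

Finally, define the Carleson constant

$$\kappa^2=\max_I\ \lambda_I^{-1}\sum_{K\subseteq I}\rho_K^2\lambda_K.$$

By the chain rule for relative entropy,

$$\sum_{n\in I}\lambda_n\log\frac{|I|\lambda_n}{\lambda_I}=\sum_{K\subseteq I}\lambda_K\big\{p_K^+\log(2p_K^+)+p_K^-\log(2p_K^-)\big\}.$$

The expression in braces equals $\sum_{k\ge1}\rho_K^{2k}/\{2k(2k-1)\}$, which lies in $[\rho_K^2/2,\rho_K^2]$. This yields the known equivalence (Beznosova and Reznikov, 2014) in the form

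$$\mathcal E\le\kappa^2\le2\mathcal E. \tag{8}$$

### Four lemmas

The *quantile transform* of a standard normal $\zeta$ to an integer law with distribution function $F$ is $\min\{k:F(k)\ge\Phi(\zeta)\}$. The first lemma is an inequality of Tusnády type. We derive it from the following bound of Zubkov and Serov (2013), which goes back to Alfers and Dinges (1984). Let $H(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$. For $1\le k<s$,

$$\mathbb P\{\mathrm{Bin}(s,p)\le k\}\ge\Phi\Big(\operatorname{sgn}(k-sp)\sqrt{2sH(k/s,p)}\Big). \tag{9}$$

**Lemma A.1** *Let $B$ be the quantile transform of $\zeta$ to a binomial or Poisson law with variance $\tau^2$. Then $|B-\mathbb EB-\tau\zeta|\le1+\zeta^2/4$ almost surely.*

**Proof.** Consider $\mathrm{Bin}(s,p)$, and put $t=B-1-sp$. We show that $t\le\tau\zeta+\zeta^2/4$. The right-hand side is at least $-\tau^2$, so we may assume $t>-\tau^2$. Then $1\le B-1<s$.

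Let $h(u)=sH(p+u/s,p)$ and $w(u)=2(\sqrt{\tau^2+u}-\tau)^2$. Both functions vanish at $0$, as do their first derivatives, and

$$\frac1{h''(u)}=\frac{(sp+u)(s-sp-u)}s,\qquad \frac1{w''(u)}=\frac{(\tau^2+u)^{3/2}}\tau.$$

For $u\ge0$ we have $1/h''\le\tau^2+u\le1/w''$. For $-\tau^2<u\le0$ both inequalities are reversed. Thus $h(t)\ge w(t)$ if $t\ge0$, and $h(t)\le w(t)$ if $t\le0$.

Since $\Phi(\zeta)>F(B-1)$, inequality (9) gives

$$\zeta>\operatorname{sgn}(t)\sqrt{2h(t)}\ge2\big(\sqrt{\tau^2+t}-\tau\big).$$

This implies $t\le\tau\zeta+\zeta^2/4$. The lower bound follows on replacing $(B,p,\zeta)$ by $(s-B,1-p,-\zeta)$. The Poisson case follows on letting $s\to\infty$ with $sp$ fixed, because the quantile transforms converge almost surely. ∎

**Lemma A.2** *For any coupling of $\xi_I$ with a standard normal variable, let $d$ be the $L^2$ error. Then $2d\ge1-\operatorname{Var}\xi_I$ and $d+|\rho_I|\ge c(1+\lambda_I)^{-1/2}$.*

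**Proof.** The first claim follows from $d\ge1-\|\xi_I\|_2\ge0$.

If the second fails, there is a sequence along which $(1+\lambda_I)^{1/2}(d+|\rho_I|)\to0$. By the first claim and (7), $\lambda_I\to\infty$. Since $\rho_I\sqrt{\lambda_I}\to0$, the central limit theorem shows that $(2y_I,f_I)$ converges in law to a pair $(G,G')$ of independent standard normal variables.

Now $\sqrt{\lambda_I}f_I=(S_{I^+}-S_{I^-})-y_If_I$, and the term in parentheses is an integer. Therefore

$$\mathbb Ee^{2\pi i\sqrt{\lambda_I}f_I}=\mathbb Ee^{-2\pi iy_If_I}\to\mathbb Ee^{-\pi iGG'}=(1+\pi^2)^{-1/2}.$$

However, the coupling bounds the modulus of the left-hand side by $e^{-2\pi^2\lambda_I}+2\pi\sqrt{\lambda_I}\,d$, which tends to zero. This is a contradiction. ∎

**Lemma A.3** *For real $(a_I)$, let $F=\sum_Ia_I\rho_I(\sqrt{S_I}-\mathbb E\sqrt{S_I})$. Then $\log\mathbb Ee^F\le72\kappa^2\sum_Ia_I^2$. Consequently $\operatorname{Var}F\le144\kappa^2\sum_Ia_I^2$.*

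**Proof.** Replace each $V_n$ by a sum of $k$ independent Bernoulli variables with mean $\lambda_n/k<1$. It suffices to prove the exponential bound in this model. Indeed, as $k\to\infty$ the block sums converge in law, the means $\mathbb E\sqrt{S_I}$ converge by uniform integrability, and Fatou's lemma applies. The variance bound then follows by expanding $\mathbb Ee^{tF}$ at $t=0$.

List the Bernoulli variables as $B_1,B_2,\dots,B_{Nk}$, with means $\pi_r$. Write $r\in I$ if $B_r$ belongs to a bin of $I$. Let $Q$ be the law with density $e^F/\mathbb Ee^F$ with respect to the original law, and let $\mathcal K$ be its relative entropy. Then

$$\log\mathbb Ee^F=\mathbb E_QF-\mathcal K. \tag{10}$$

*Step 1: a coupling.* Take independent uniform variables $\omega_r$ on $[0,1]$. Set $B_r=\mathbf 1\{\omega_r\le\pi_r\}$ and $B_r'=\mathbf 1\{\omega_r\le\pi_rg_r\}$. Here $\pi_rg_r$ is the $Q$-probability that the $r$th variable equals one, given that the preceding ones equal $B_1',\dots,B_{r-1}'$. Thus $B'$ has law $Q$.

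Given $\omega_1,\dots,\omega_{r-1}$, the discrepancy $\Delta_r=|B_r-B_r'|$ has mean $\alpha_r=\pi_r|g_r-1|$. Put

$$\gamma_n=\lambda_n^{-1}\sum_{r\in\{n\}}\alpha_r,\qquad \gamma_I=\lambda_I^{-1}\sum_{n\in I}\lambda_n\gamma_n.$$

The relative entropy of Bernoulli$(\pi g)$ from Bernoulli$(\pi)$ is at least $\pi\ell(g)$. Moreover $\ell(g)\ge\ell(1+|g-1|)$, and $\ell(1+x)\ge\frac12x\log(1+x)$ for $x\ge0$. The chain rule and Jensen's inequality within each bin give

$$\mathcal K\ge\mathbb E\sum_r\pi_r\ell(1+|g_r-1|)\ge\tfrac12\,\mathbb E\sum_n\lambda_n\gamma_n\log(1+\gamma_n). \tag{11}$$

*Step 2: one block.* Let $\theta(x)=\min(x,x^2)$. Fix $I$, and let $S$ and $S'$ be the sums of $B$ and $B'$ over $I$. We claim that

$$\mathbb E|\sqrt{S'}-\sqrt S|\le3\{\lambda_I\mathbb E\theta(\gamma_I)\}^{1/2}. \tag{12}$$

Call $r\in I$ *early* if $\sum_{q\in I,\,q\le r}\alpha_q\le\lambda_I$, and *late* otherwise. This is decided by $\omega_1,\dots,\omega_{r-1}$. Let $S''$ be the sum of $B_r'$ over early $r$ and of $B_r$ over late $r$. Late indices exist only when $\gamma_I>1$, so

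$$\big(\mathbb E|\sqrt{S'}-\sqrt{S''}|\big)^2\le\mathbb E\sum_{\rm late}\Delta_r=\mathbb E\sum_{\rm late}\alpha_r\le\lambda_I\mathbb E\theta(\gamma_I).$$

Distinct nonnegative integers $s,s''$ satisfy $\sqrt s+\sqrt{s''}\ge\sqrt{(s+1)/2}$. Hence

$$|\sqrt{S''}-\sqrt S|\le\sqrt2\sum_{\rm early}\Delta_r\,(S-B_r+1)^{-1/2}.$$

In the $r$th term, only $\Delta_r$ depends on $\omega_r$. Integrating over $\omega_r$ replaces it by $\alpha_r$. Since $S+1\le2(S-B_r+1)$, we obtain

$$\mathbb E|\sqrt{S''}-\sqrt S|\le2\lambda_I\,\mathbb E\frac{\min(\gamma_I,1)}{\sqrt{S+1}}\le2\{\lambda_I\mathbb E\theta(\gamma_I)\}^{1/2}.$$

The last step uses the Cauchy–Schwarz inequality and

$$\mathbb E(S+1)^{-1}=\int_0^1\mathbb Et^S\,dt\le\int_0^1e^{-\lambda_I(1-t)}\,dt\le\lambda_I^{-1}.$$

This proves (12).

*Step 3: summing over blocks.* Fix $s>0$. The maximal blocks with $\gamma_I>s$ are disjoint, and each satisfies $s\lambda_I\le2\sum_{n\in I}\lambda_n\gamma_n\mathbf 1\{\gamma_n>s/2\}$. By the definition of $\kappa$,

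$$\sum_{I:\,\gamma_I>s}\rho_I^2\lambda_I\le\frac{2\kappa^2}s\sum_n\lambda_n\gamma_n\mathbf 1\{2\gamma_n>s\}.$$

Integrate this against $\theta'(s)\,ds$. Since $\theta'(s)/s\le4/(1+s)$ and $\log(1+2x)\le2\log(1+x)$, we get

$$\sum_I\rho_I^2\lambda_I\theta(\gamma_I)\le16\kappa^2\sum_n\lambda_n\gamma_n\log(1+\gamma_n). \tag{13}$$

The Cauchy–Schwarz inequality and (11)–(13) now give $\mathbb E_QF\le(288\,\kappa^2\mathcal K\sum_Ia_I^2)^{1/2}$. Substitute this in (10) and maximize over $\mathcal K\ge0$. ∎

Let $I^*$ be the parent of $I\ne\Omega$, and interpret $\xi_{\Omega^*}$ as $\xi_\circ$. Call $I$ *balanced* if $I=\Omega$ or $\lambda_I\ge\lambda_{I^*}/4$. If $I$ is not balanced, then $|\rho_{I^*}|>1/2$, and (7) gives

$$1-\operatorname{Var}\xi_{I^*}\ge c. \tag{14}$$

**Lemma A.4** *Let $K\subseteq I$ be blocks in $\mathcal D$ with $\lambda_K\ge1$.*

*(a) $\rho_K\operatorname{Cov}(\xi_K,S_I)\ge c\rho_K^2\sqrt{\lambda_K}$.*

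*(b) If $I$ is balanced, then $\pm\rho_K\operatorname{Cov}(\xi_K,\xi_{I^*})\ge c\rho_K^2\sqrt{\lambda_K/\lambda_I}$, with a sign depending only on $I$.*

**Proof.** The variable $m_K$ is orthogonal to $S_I$ and to $\xi_{I^*}$. By (5), we may therefore replace $\xi_K$ by $\rho_K\sqrt S$, where $S=S_K$.

For (a), the identity $\mathbb E\,Sg(S)=\lambda_K\mathbb Eg(S+1)$ and Jensen's inequality give

$$\operatorname{Cov}(\sqrt S,S_I)=\lambda_K\mathbb E\big(\sqrt{S+1}-\sqrt S\big)\ge\frac{\lambda_K}{2\sqrt{\lambda_K+1}}.$$

This proves (a), and also (b) for $I=\Omega$.

Otherwise, choose the sign so that $\pm f_{I^*}=\phi(S_I,S_{I^*}-S_I)$, where $\phi(x,z)=(x-z)/\sqrt{x+z}$. Put $g(s)=\mathbb E(\pm f_{I^*}\mid S=s)$. We have $\partial_x\phi\ge1/(2\sqrt{x+z})$. So, by Jensen's inequality,

$$g(s)-g(s')\ge\frac{s-s'}{2\sqrt{s+\lambda_{I^*}}}\qquad(s>s').$$

Let $S'$ be an independent copy of $S$, and let $Y=S+S'$. Since $\mathbb E\{(S-S')^2\mid Y\}=Y$,

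$$\operatorname{Cov}(\sqrt S,g(S))=\tfrac12\mathbb E(\sqrt S-\sqrt{S'})(g(S)-g(S'))\ge\tfrac18\,\mathbb E\frac{(S-S')^2}{\sqrt{Y(Y+\lambda_{I^*})}}=\tfrac18\,\mathbb E\sqrt{\frac Y{Y+\lambda_{I^*}}}.$$

Cantelli's inequality gives $\mathbb P(Y\ge\lambda_K)\ge1/3$. On that event, $Y/(Y+\lambda_{I^*})\ge\lambda_K/(2\lambda_{I^*})\ge\lambda_K/(8\lambda_I)$. ∎

### Proof of 2.1

Let $S_\Omega$ be the quantile transform of $\zeta_\circ$ to $\mathrm{Pois}(\lambda_\Omega)$. Going down the tree, let $S_{I^+}$ be the quantile transform of $\zeta_I$ to $\mathrm{Bin}(S_I,p_I^+)$, and set $S_{I^-}=S_I-S_{I^+}$. The resulting $V$ has the correct law. At each fixed scale, the pairs $(S_I,\zeta_I)$ are independent.

Define

$$\varepsilon_I=S_{I^+}-p_I^+S_I-\sqrt{\lambda_Ip_I^+p_I^-}\;\zeta_I,\qquad T_I=S_I-\lambda_I-\sqrt{\lambda_I}\,G_I.$$

These variables are centred. Lemma A.1 gives

$$|\varepsilon_I|\le1+\zeta_I^2/4+|y_I\zeta_I|/2,\qquad |T_\Omega|\le1+\zeta_\circ^2/4.$$

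The recursion for $G$ gives $T_{I^\pm}=p_I^\pm T_I\pm\varepsilon_I$. Hence

$$\frac{T_I}{\lambda_I}=\frac{T_\Omega}{\lambda_\Omega}+\sum_{K\supsetneq I}\frac{\pm\varepsilon_K}{\lambda_{K^\pm}}, \tag{15}$$

where the sign is that of the half of $K$ containing $I$.

From the definitions,

$$\sqrt{\lambda_I}\Big(m_I-\sqrt{1-\rho_I^2}\,\zeta_I\Big)=2\varepsilon_I-y_Im_I,\qquad 2\sqrt{\lambda_I}\,y_I=S_I-\lambda_I-y_I^2. \tag{16}$$

Put $r_I=2\varepsilon_I-y_Im_I-\frac12\rho_Iy_I^2$. Combining (2), (5) and (16), and then centring, we obtain the exact identity

$$\xi_I-\Gamma_I=\lambda_I^{-1/2}\big(r_I-\mathbb Er_I+\tfrac12\rho_IT_I\big). \tag{17}$$

The variables $\zeta_I$, $y_I$ and $m_I$ are uniformly sub-Gaussian, and a product of two sub-Gaussian variables is sub-exponential. So $\varepsilon_I$, $r_I$ and $T_\Omega$ have $\psi_1$ norm at most $C$. We use the following form of Bernstein's inequality (Vershynin, 2018, Section 2.8): if the $Y_i$ are independent and centred, then

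$$\Big\|\sum_i b_iY_i\Big\|_{\psi_1}\le C|b|\max_i\|Y_i\|_{\psi_1}.$$

Fix a scale $j$, and write $a_I=\langle a,h_I\rangle$. Each $r_I$ is a function of $(S_I,\zeta_I)$. Therefore

$$\Big\|\sum_{I\in\mathcal D_j}a_I\lambda_I^{-1/2}(r_I-\mathbb Er_I)\Big\|_{\psi_1}\le C|\Pi_ja|\,\mu_j^{-1/2}.$$

For a block $L$ of length at least $2^j$, put $\beta_L=\lambda_L^{-1}\sum a_I\rho_I\sqrt{\lambda_I}$, where the sum is over $I\in\mathcal D_j$ with $I\subseteq L$. By the Cauchy–Schwarz inequality, $\beta_L^2\le\lambda_L^{-1}\sum a_I^2$, with the same range of summation. By (15),

$$\sum_{I\in\mathcal D_j}a_I\rho_I\lambda_I^{-1/2}T_I=\beta_\Omega T_\Omega+\sum_{l>j}\sum_{K\in\mathcal D_l}(\beta_{K^+}-\beta_{K^-})\,\varepsilon_K.$$

For each $l$, the inner sum has independent centred terms, and its squared coefficients add up to at most $2|\Pi_ja|^2/\mu_{l-1}$. Since the $\mu_l$ grow geometrically, the whole expression has $\psi_1$ norm at most $C|\Pi_ja|\mu_j^{-1/2}$.

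Summing over $j$, and adding the contribution of $\xi_\circ-\zeta_\circ=T_\Omega/\sqrt{\lambda_\Omega}$, proves the first inequality in (3). The second follows from $\mu_j\ge2^{j-1}\mu_1$. For constant $\Lambda$, all $\rho_I$ vanish, so $\Gamma=Z$, and the lower bound is Lemma A.2. ∎

### Proof of 2.2

**(a), upper bound.** Use the coupling above. By (16),

$$\Big\|m_I-\sqrt{1-\rho_I^2}\,\zeta_I\Big\|_2^2\le\min(4,C/\lambda_I).$$

Together with (5) and $\mathbb Ey_I^2\le1$, this gives

$$\|f_I-\rho_I\sqrt{\lambda_I}-\zeta_I\|_2^2\le C\Big(\rho_I^2+\frac1{1+\lambda_I}\Big). \tag{18}$$

Centring can only decrease the left-hand side. Also $\|\xi_\circ-\zeta_\circ\|_2^2\le\min(4,C/\lambda_\Omega)$. Summing these bounds proves the claim.

**(a), lower bound.** Take any coupling of $X$ with white noise. Let $d_I$ and $d_{\Omega^*}$ be the $L^2$ errors of the coefficients along $h_I$ and $h_\circ$. We claim that $d_I+d_{I^*}\ge c|\rho_I|$. There are three cases.

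- If $\lambda_I<1$, then $2d_I\ge e^{-1}$, by Lemma A.2 and (7).
- If $I$ is not balanced, then $d_{I^*}\ge c$, by Lemma A.2 and (14).
- Otherwise, note that all the coefficients have variance at most one and the Gaussian ones are uncorrelated. So $d_I+d_{I^*}\ge|\operatorname{Cov}(\xi_I,\xi_{I^*})|$, which is at least $c|\rho_I|$ by Lemma A.4(b) with $K=I$.

Each index occurs as a parent at most twice. Therefore $\sum_I\rho_I^2\le C\,\mathbb E|X-Z|^2$. Lemma A.2 gives $(1+\lambda_I)^{-1}\le C(d_I^2+\rho_I^2)$, which bounds the rest of $D(\Lambda)$.

**(b), upper bound.** For a unit vector $a$, write $\langle a,X\rangle=M+F$. Here $M=\langle a,h_\circ\rangle\xi_\circ+\sum_Ia_Im_I$, and $F$ is as in Lemma A.3. By orthogonality and $\rho_I^2\le\kappa^2$,

$$1-\kappa^2-e^{-\mu_1}\le\operatorname{Var}M\le1.$$

Since $\operatorname{Var}F\le144\kappa^2$, it follows that $\eta\le e^{-\mu_1}+24\kappa+145\kappa^2$. Now apply (8).

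**(b), lower bound.** By (7), $\eta\ge e^{-\mu_1}$ for every $\Lambda$. Suppose that $\mu_1\ge1$ and $\kappa>0$. Let $I$ attain the maximum defining $\kappa$, and consider the unit vector

$$a=\frac1{\kappa\sqrt{\lambda_I}}\sum_{K\subseteq I}\rho_K\sqrt{\lambda_K}\,h_K.$$

Lemma A.4(a) gives $\operatorname{Cov}(\langle a,X\rangle,S_I)\ge c\kappa\sqrt{\lambda_I}$. Since $\operatorname{Var}S_I=\lambda_I$,

$$1+\eta\ge\operatorname{Var}\langle a,X\rangle\ge c\kappa^2. \tag{19}$$

If $I$ is balanced, Lemma A.4(b) gives $|\operatorname{Cov}(\langle a,X\rangle,\xi_{I^*})|\ge c\kappa$. These two variables are coefficients of $X$ along orthogonal unit vectors, so $\eta\ge c\kappa$. If $I$ is not balanced, (14) gives $\eta\ge c$.

In both cases $\eta\ge c\min(\kappa,1)$. Together with (19), this yields $\eta\ge c(\kappa+\kappa^2)$, and (8) completes the proof. ∎

### Proof of 2.3

The coefficient of $\mathcal F\Lambda$ along $h_I$ is $\rho_I\sqrt{\lambda_I}$. So the variable in (4) equals

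$$-N^{-1/2}\zeta_\circ+\sum_{j=1}^J\pm2^{-j/2}\big(f_I-\rho_I\sqrt{\lambda_I}-\zeta_I\big)\Big|_{I=I_j(n)}.$$

The triangle inequality and (18) give (4).

Assume (iii), and fix $j$. For $m\in I_j(n)$, each fixed term of $\delta_m$ tends to zero, and the $i$th term is at most $2\cdot2^{-i/2}$. Hence $\delta_m\to0$. As $\operatorname{Var}\bar V=\bar\lambda/N\to0$, statement (i) follows from (4).

Statement (i) implies (ii), because convergence in $W_2$ includes convergence of second moments.

Assume (ii). For every $I\in\mathcal D$ inside $I_j(n)$, the variance of $f_I=\langle h_I,U\rangle$ tends to one. By (7), $\lambda_I\to\infty$ and $\rho_I\to0$. Thus $\lambda_m/\lambda_{I_j(n)}\to2^{-j}$ for each $m\in I_j(n)$, which gives (iii). ∎

### Proof of 2.4

For $a\perp\mathbf 1$, we have $\langle a,U-\mathbb EU\rangle=\sum_Ia_Im_I+F$, with $F$ as in Lemma A.3. If $\kappa=0$, the bound is (6).

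Otherwise, apply Hölder's inequality with exponents $q=1+12\kappa$ and $q'=q/(12\kappa)$. By (6) and Lemma A.3,

$$\log\mathbb Ee^{\langle a,U-\mathbb EU\rangle}\le\tfrac12\big(q+144\kappa^2q'\big)|a|^2=\tfrac12(1+12\kappa)^2|a|^2.$$

By (8), $12\kappa\le17\sqrt{\mathcal E}$. The final assertion follows from (19) and (8), because the vector used there is orthogonal to $\mathbf 1$. ∎

### Proof of 3.1

**(a)** Put $t=s\sqrt{2\log N}$. Consider a coefficient with mean $b$ and noise $e$. Soft thresholding is 1-Lipschitz, and its error is at most $\min(|b|,2t)$ when $|e|\le t$. So in general its error is at most $\min(|b|,2t)+(|e|-t)_+$. By Theorem 2.4,

$$\mathbb E(|e|-t)_+^2\le\int_0^\infty4u\,e^{-(t+u)^2/(2s^2)}\,du\le\frac{4s^2}N.$$

Square the error bound, sum over the coefficients, and add the variance $\bar\lambda$ of the mean coefficient.

**(b)** Theorem 1.1 of van Handel (2025) states the following. If a centred random vector $Y$ satisfies $\mathbb P(|\langle v,Y\rangle|>x)\le2e^{-x^2/2}$ for all unit $v$ and all $x\ge0$, then $\mathbb E\Psi(Y)\le\mathbb E\Psi(CZ')$ for every convex $\Psi$, where $Z'$ is standard Gaussian of the same dimension. By Theorem 2.4, this applies to $Y=\Pi(U-\vartheta)/\sigma$ in the space $\mathbf 1^\perp$. ∎

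It remains to justify the bound on the target in Section 3. By (5), $\vartheta-\mathcal F\Lambda=\sum_I\rho_I(\mathbb Ey_I)h_I$. The second identity in (16) gives $|\mathbb Ey_I|=\mathbb Ey_I^2/(2\sqrt{\lambda_I})\le1/(2\sqrt{\lambda_I})$, as required.
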